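# The complexity of local search for the minmax regret minimum spanning tree problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract** Local search algorithms for the minmax regret minimum spanning tree problem with interval costs move by exchanging a single edge. This paper asks how hard it is to find a tree that no such exchange improves. It is shown that this task is PLS-complete, even for simple graphs in which all lower bounds of the intervals are 0. On some instances with $O(n)$ edges, iterative improvement started from the midpoint tree needs $\Omega(2^n)$ moves under every pivoting rule. On some instances with $O(n^3)$ edges, the tabu search of Kasperski, Makuchowski and Zieliński, started from a uniformly random spanning tree, needs $\Omega(2^n)$ iterations to visit its first local minimum, with probability $1-O(1/n)$. These instances use exponentially large costs. If the intervals are drawn independently from $[0,1]$ with bounded densities, then the longest sequence of improving moves has polynomial expected length.

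**Keywords** spanning tree · minmax regret · interval data · local search · PLS-completeness

## 1 Preliminaries

Let $G=(V,E)$ be a simple connected graph and let $\mathcal T$ be the set of its spanning trees. The *1-exchange neighborhood* of $T\in\mathcal T$ is
$$N(T)=\{T'\in\mathcal T:\ |T\setminus T'|=1\}.$$
When the edge costs are known, a tree with no cheaper neighbor is a minimum spanning tree. Local minima are then global, and the greedy algorithm finds one. We will see that with uncertain costs even a local minimum is hard to find.

A local search problem belongs to the class PLS [7] if one can, in polynomial time, produce a solution, evaluate a solution, and find a better neighbor whenever one exists. A *PLS-reduction* maps instances forward and solutions backward in polynomial time, so that local optima are mapped to local optima. A polynomial algorithm for a PLS-complete problem, whether or not it uses local search, would solve every problem in PLS. A move is *improving* if it strictly improves the objective. The amount of the improvement is called its *gain*.

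In Max-Cut we are given a graph $H$ with integer edge weights $\omega_{uv}$. A solution assigns $x_v\in\{0,1\}$ to each vertex, and we maximize the weight of the edges with $x_u\ne x_v$. A move *flips* one value $x_v$. This local search problem is PLS-complete [17]. We need three refinements of that result.

**Theorem 1 ([5,14,15])** *The following statements hold for Max-Cut.*

(a) *Finding a local maximum is PLS-complete for graphs of maximum degree 5* [5].

(b) *For each $n$ there is a graph with $O(n)$ vertices, maximum degree 4 and $O(n)$-bit weights, together with a solution from which every improving sequence to a local maximum has $\Omega(2^n)$ flips* [14].

(c) *Finding a local maximum reachable by improving flips from a given solution is PSPACE-hard for graphs of maximum degree 4* [15].

## 2 Minmax regret minimum spanning tree problem

Suppose that each edge $e$ has a cost interval $[\underline c_e,\overline c_e]$. A *scenario* $S$ picks one cost from each interval. Let $F(T,S)$ be the cost of $T$ under $S$ and let $F^*(S)=\min_{T\in\mathcal T}F(T,S)$. The problem is to minimize the *maximal regret*
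$$Z(T)=\max_S\,\{F(T,S)-F^*(S)\}.$$
For $P\subseteq E$, let $S_P$ be the scenario with the upper bounds on $P$ and the lower bounds elsewhere. It is known [18] that
$$Z(T)=F(T,S_T)-F^*(S_T).\tag{1}$$
A tree $T$ is a *local minimum* if $Z(T')\ge Z(T)$ for all $T'\in N(T)$.

The gain of an exchange has a simple form. For $e\notin P$, let $\theta_e(P)$ be the least $\lambda$ such that the ends of $e$ are joined in $G-e$ by edges of cost at most $\lambda$ under $S_P$. For a bridge we put $\theta_e(P)=\infty$. Let $\alpha_e(P)$ be the median of $\underline c_e$, $\theta_e(P)$ and $\overline c_e$. The *price* of $e$ is
$$\pi_e(P)=\underline c_e+\overline c_e-\alpha_e(P).$$
In particular, $\pi_e(P)=\max\{0,\overline c_e-\theta_e(P)\}$ if $\underline c_e=0$ and all costs are nonnegative.

**Proposition 1** *If $e,f\notin P$ and both $P+e$ and $P+f$ are spanning trees, then $Z(P+f)-Z(P+e)=\pi_f(P)-\pi_e(P)$.*

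*Proof* Fix the costs of all edges but $e$ as in $S_P$. As a function of the cost $c$ of $e$, the value $F^*$ is a constant plus $\min\{c,\theta_e(P)\}$. Hence $F^*(S_{P+e})=F^*(S_P)+\alpha_e(P)-\underline c_e$. By (1),
$$Z(P+e)=\sum_{g\in P}\overline c_g-F^*(S_P)+\pi_e(P),$$
and the same holds for $f$. ∎

So every gain is a signed sum of six interval endpoints, and it depends on the rest of the tree only through two bottleneck values. One might hope that moves this simple lead quickly to a local minimum, or that a local minimum can be built greedily. This is the question studied here.

## 3 Previous results on the problem

Minimizing $Z$ is strongly NP-hard, even if all intervals equal $[0,1]$ [1,2,4]. This special case has no PTAS unless P = NP [10,12]. These results say nothing about local minima, since with the intervals $[0,1]$ every improving sequence has fewer than $|V|$ moves.

The algorithm AM of [9] returns a minimum spanning tree for the midpoints of the intervals and has approximation ratio 2. Its variant AMU also computes a minimum spanning tree for the upper bounds and returns the better of the two trees. Local search was applied to the problem in [16], and to the $[0,1]$ case in [3].

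Kasperski, Makuchowski and Zieliński [8] studied the neighborhood $N(T)$. They showed that a local minimum can be almost twice as bad as the optimum, and they proposed two algorithms. *Iterative improvement* starts from the AMU tree or from a random tree, and moves to a best neighbor until it reaches a local minimum. *Tabu search* starts from a random tree and moves to a best neighbor not forbidden by a tabu list. A neighbor better than the best tree found so far is always allowed, and a restart occurs only after a number of iterations without such an improvement. Both algorithms were very fast in experiments, and the authors asked for a class of graphs that is hard for their tabu search.

To our knowledge, neither the complexity of finding a local minimum nor a superpolynomial lower bound for these algorithms was known. We prove PLS-completeness in Section 4. In Section 5 we give unconditional lower bounds for both algorithms and a polynomial bound for random intervals.

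Three ideas are borrowed. Replacing a flip by many small moves, with one gadget for each improving local configuration, follows the work of Komusiewicz and Morawietz on independent sets [11]. A circuit of very small weights that steers otherwise indifferent variables appears in [5,15]. The argument in Section 5.3 is the one used for 2-Opt in [6]. The main new step is to simulate flips by a *laminar* system of rewards, which a minimum spanning tree can express.

## 4 The complexity of finding a local minimum

### 4.1 The laminar choice problem

We use an intermediate problem, called *laminar choice*. A finite set of *options* is partitioned into *variables* $O_1,\dots,O_m$. Each option $o$ has a rational *profit* $a_o$. We are also given a family $\mathcal L$ of sets of at least two options, with rational weights $w_C\ge0$. The family is laminar, that is, any two of its sets are disjoint or nested.

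A *state* $X$ contains one option of each variable, and a move changes one variable. A set $C$ is *complete* if $C\subseteq X$. We maximize
$$\Pi(X)=\sum_{o\in X}a_o+\sum_{C\in\mathcal L,\ C\subseteq X}w_C.$$

We will describe $\mathcal L$ by ladders. A *ladder* $C_1[w_1],\dots,C_j[w_j]$ is a sequence of disjoint blocks of options. It stands for the nested sets $C_1\cup\dots\cup C_i$ with weights $w_i$, called its *rungs*. We will always have $w_1=0$, so the first rung can be left out of $\mathcal L$.

### 4.2 From Max-Cut to laminar choice

Let $H$ be an instance of Max-Cut with $n$ vertices, maximum degree at most 5 and no isolated vertices. The idea is as follows. Each term of the objective is carried by its own variable, called a credit, which can be passed between holders at almost no cost. One holder collects all credits affected by a flip. The gain of the flip then becomes a difference of two precomputed numbers.

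#### 4.2.1 Terms and patterns

A *literal* $\ell=(v,i)$ is true if $x_v=i$, and $\bar\ell=(v,1-i)$ is its negation. A *term* is a pair $t=\{(u,i),(v,j)\}$, where $uv$ is an edge of $H$. It is true if both its literals are true, so each edge has exactly one true term. Put $W_t=1+|\omega_{uv}|+\omega_{uv}$ if $i\ne j$, and $W_t=1+|\omega_{uv}|$ otherwise. The total weight $\Phi(x)$ of the true terms is positive and differs from the cut weight by a constant. Let
$$M=1+\sum_tW_t,\qquad \eta=\frac1{4n+4}.$$

A *pattern* $p$ at $v$ is an assignment to $v$ and its neighbors under which flipping $v$ is improving. Let $\ell_p$ be the literal of $v$ that is true under $p$. Let $B_p$ be the set of terms that contain $\ell_p$ and are true under $p$. Replacing $\ell_p$ by $\bar\ell_p$ in these terms gives the set $A_p$. Thus $B_p$ and $A_p$ are the true terms at $v$ before and after the flip, and
$$1\le W(B_p)\le W(A_p)-1.\tag{2}$$
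A flip and its reverse cannot both be improving. Hence *two different patterns at $v$ differ on some neighbor of $v$*.

There are four kinds of variables. The options of $x_v$ are its two literals. Each term has a *credit*, whose options are called *slots*. Finally, there are *claims* and *wires*, each with the options *on* and *off*. Every claim is made on some literal and is either *hard* or *soft*. All profits not specified below are 0. A small number $\varepsilon>0$ is fixed in Section 4.2.4.

#### 4.2.2 Holders

Each term and each pattern has a ladder, called its *holder*. In the lists below, a wire or a claim stands for the on-option of a new wire or claim. A slot of $t$ is a new option of the credit of $t$.

The holder of a term $t=\{\ell,\ell'\}$ is

> wire $[0]$, hard claim on $\ell$ $[2\varepsilon]$, hard claim on $\ell'$ $[2\varepsilon]$, slot of $t$ $[W_t+2\varepsilon]$.

The holder of a pattern $p$ at $v$, also denoted by $p$, has five consecutive parts:

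1. A wire $[0]$, followed, for each neighbor of $v$, by a hard claim on its literal in $p$ $[2\varepsilon]$.
2. A soft claim $z_p$ on $\ell_p$ $[M]$, followed by a wire $[2\varepsilon]$.
3. For each $t\in B_p$, a slot of $t$ $[W_t]$, followed by a wire $[3\varepsilon]$.
4. A soft claim $z'_p$ on $\bar\ell_p$ $[M]$.
5. For each $t\in A_p$, the block {slot of $t$, wire} $[W_t]$.

Each two-element block in part 5 is also added to $\mathcal L$ on its own, with weight $\varepsilon$. The on-option of a hard claim has profit $-\varepsilon$, and that of a soft claim has profit $-M-\varepsilon$.

#### 4.2.3 Penalties

Each claim has a *level*. The levels of the hard claims are distinct positive multiples of $4M$. The level of $z_p$ is $W(B_p)+\eta$ and the level of $z'_p$ is $W(A_p)-\eta$. Both lie between $0$ and $M$.

Let $y_1,\dots,y_j$ be the claims on a literal $\ell$, with levels $\lambda_1\ge\dots\ge\lambda_j$. Give the option $\bar\ell$ the profit $-\lambda_1$, and add the *penalty ladder*
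$$\bar\ell\ [0],\quad y_1\text{ off }[\lambda_1-\lambda_2],\quad y_2\text{ off }[\lambda_2-\lambda_3],\quad\dots,\quad y_j\text{ off }[\lambda_j].$$
If $\ell$ is true, this profit and ladder contribute nothing. If $\ell$ is false, the sum telescopes to minus the highest level of a claim on $\ell$ that is on, or to 0 if there is none. We call this level the *penalty* of $\ell$.

#### 4.2.4 The control circuit

A literal *appears* in a state if it is true or some claim on it is on. Equivalently, the last rung of its penalty ladder is not complete. A vertex is *ambiguous* if both its literals appear.

A pattern $p$ at $v$ is *eligible* if $\ell_p$ appears and every neighbor of $v$ is unambiguous and has the value given by $p$. The first eligible pattern in a fixed order, if there is one, is *selected*. A pattern holder is *enabled* if its pattern is selected. A term holder is enabled unless its term contains $\ell_p$ for the selected pattern $p$. All other holders are *disabled*.

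Take a circuit of NAND gates with one input for each literal, telling whether it appears. Its outputs are the wires of the holders, and each of them tells whether its holder is enabled. By adding double negations, we make each output the only connection leaving its gate. Every other connection of the circuit is a new wire, called *internal*. Since there are $O(n)$ patterns and terms, $J=O(n)$ wires suffice. Number them topologically and put $\delta_i=\eta4^{-i-1}$.

The *source* of a wire leaving the input $\ell$ is the last rung of the penalty ladder of $\ell$. The source of a wire leaving a gate is the set of on-options of the wires entering that gate. In both cases the wire should be on exactly when its source is not complete.

Give the on-option of wire $i$ the profit $\delta_i$. If $i_1<i_2<\cdots$ are the wires with source $C$, add the ladder
$$C\ [0],\quad i_1\text{ off }[2\delta_{i_1}],\quad i_2\text{ off }[2\delta_{i_2}],\quad\dots$$

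Choose $\varepsilon$ so that the absolute values of all the multiples of $\varepsilon$ used above sum to $\delta_J/2$. The multiples of the $\delta_i$ sum to at most $\eta/4$. So all these *small amounts* together are less than $\eta/2$.

Every option lies in exactly one holder, one gate ladder, or one penalty ladder continued by its wires. Each block of part 5 is contained in every rung that it meets. Hence $\mathcal L$ is laminar. The instance has $O(n)$ options and is built in polynomial time.

### 4.3 Local maxima

A rung of a holder is *heavy* if its weight is at least 1, that is, if it ends with a slot or a soft claim. A holder is *engaged* if it has a complete heavy rung. Its *top* is then the slot or soft claim that ends its last complete heavy rung. A credit *earns* if the rung ending with its current slot is complete.

A state is *legal* if no hard claim on a false literal is on, and each soft claim that is on ends a complete rung. In a legal state, an engaged pattern at $v$ agrees with $x$ on the neighbors of $v$. So at most one pattern at $v$ is engaged, and the soft claims of all other patterns at $v$ are off.

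We will often use two simple facts. Switching a claim off causes no loss in its penalty ladder or in the ladder continuing it. Switching on a claim on a true literal does not affect these ladders.

For the rest of Section 4.3, let $X$ be a local maximum of $\Pi$, and let $x$ be its assignment to the vertices.

**Lemma 1** *The state $X$ is legal.*

*Proof* Suppose a hard claim on a false literal is on, and take the one of the highest level. Switching it off reduces the penalty by more than $3M$. All rungs of its holder together weigh less than $3M$, so this move is improving. If a soft claim is on and its rung is not complete, then switching it off gains at least $M$. ∎

**Lemma 2** *The following statements hold in $X$.*

(a) *All wires of an enabled holder are on. A wire of a disabled holder is off unless it lies in a complete heavy rung.*

(b) *If a holder is enabled and the literals of all its hard claims are true, then these claims are on.*

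(c) *If a holder is disabled and not engaged, then all its claims are off.*

*Proof* If the source of wire $i$ is not complete, then the wire is on, since otherwise switching it on gains at least $\delta_i$.

We show by induction that an internal wire $i$ with a complete source is off. The earlier wires with the same source are off. So switching $i$ off would complete a rung of weight $2\delta_i$. It would lose the profit $\delta_i$ and rungs of total weight at most $\sum_{j>i}2\delta_j<\delta_i$, and thus be improving.

It follows that the internal wires evaluate the circuit correctly. The source of an output wire $i$ is therefore complete exactly when its holder is disabled. If in that case the wire is on and lies in no complete heavy rung, then switching it off gains at least $\delta_i-\delta_J/2>0$. This proves (a).

In (b), switching on the first hard claim that is off would gain at least $\varepsilon$. In (c), the first wire is off by (a), so no rung is complete and switching off any claim would gain at least $\varepsilon$. ∎

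Lemma 2(a) bounds the loss incurred when the credit of $t$ leaves its slot:

- **(L1)** If the credit does not earn, the loss is at most $\varepsilon$. It is 0 unless the slot is in part 5 of the selected pattern.
- **(L2)** If the credit earns in its term holder, the loss is $W_t+2\varepsilon$.
- **(L3)** If its slot is the top of a pattern $q$, and either $q$ is disabled or the slot is in part 5, the loss is at most $W_t+\varepsilon$.

For (L1), the only complete set that can contain the slot is a block of part 5, whose wire then lies in no complete heavy rung. For (L3), the wire following a top in part 3 of a disabled pattern is off.

Call a pattern $q$ *charged* if $\ell_q$ is true and all rungs of $q$ are complete. Its vertex is then ambiguous, because $z'_q$ is on.

**Lemma 3** *Every engaged pattern $q$ satisfies one of the following conditions:*

(A) *$q$ is charged;*

(B) *some pattern $p$ is selected, and the top of $q$ is the slot of a true term containing $\ell_p$;*

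(C) *$q$ is selected, $\ell_q$ is true, and the top of $q$ is $z_q$.*

*Proof* The literals of the hard claims of $q$ are true. We go through the possible tops.

*The top is $z'_q$.* Switching it off gains at least $\varepsilon$, so this case cannot occur.

*The literal $\ell_q$ is false, and the top is $z_q$ or lies in part 3.* Then $z_q$ is the only claim on $\ell_q$ that is on. Switching it off saves $M+\varepsilon$ and the penalty $W(B_q)+\eta$. It loses at most $M+W(B_q)+\eta/2$. So this case cannot occur.

*The literal $\ell_q$ is true, and the top is $z_q$.* If $q$ is not selected, then the next wire is off, and switching $z_q$ off gains $\varepsilon$. So (C) holds.

*The literal $\ell_q$ is true, and the top lies in part 5.* Suppose the last rung is not complete. Switching $z'_q$ off then saves $M+\varepsilon$ and the penalty $W(A_q)-\eta$, and loses at most $M+W(A_q)-1$. So (A) holds.

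In the remaining cases, either $\ell_q$ is true and the top lies in part 3, or $\ell_q$ is false and the top lies in part 5. The top is then the slot of a true term $t$. Suppose (B) fails. Then the holder of $t$ is enabled, and its wire and claims are on by Lemma 2. Moreover, if the top lies in part 3, then $t$ contains $\ell_q$, so $q$ is disabled. By (L3), moving the credit to the holder of $t$ gains at least $\varepsilon$, a contradiction. ∎

**Lemma 4** *No pattern is selected in $X$.*

*Proof* Suppose a pattern $p$ at $v$ is selected. It agrees with $x$ on the neighbors of $v$, so no other pattern at $v$ is engaged.

The literal $\ell_p$ is true. Otherwise, since it appears, $z_p$ would be on and $p$ would be engaged. But for $q=p$ each of (A), (B) and (C) implies that $\ell_p$ is true.

Thus $B_p$ is the set of true terms at $v$. By Lemma 2, the wires and hard claims of $p$ are on. So is $z_p$, since otherwise switching it on gains at least $\varepsilon$.

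Consider an engaged pattern $q$ at a neighbor $u$ of $v$. It is not selected, and it is not charged because $u$ is unambiguous. By Lemma 3,
$$\text{the top of } q \text{ is the slot of the true term of the edge } uv.\tag{3}$$

*All credits of $B_p$ are in $p$.* If not, let $t$ be the first missing one in the order of part 3. Moving it to $p$ completes rungs of total weight at least $W_t+3\varepsilon$. At present it does not earn, or earns in its term holder, or earns in a pattern at a neighbor of $v$. In the last case its slot is the top, by (3). By (L1)–(L3) the loss is at most $W_t+2\varepsilon$, a contradiction.

By (3), it now follows that no pattern at a neighbor of $v$ is engaged.

*All credits of $A_p$ are in $p$.* A term of $A_p$ is false, so its credit cannot earn in its term holder. No pattern other than $p$ that has a slot for it is engaged. So if the credit were outside $p$, it would not earn, and by (L1) moving it to $p$ would gain at least $\varepsilon$.

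*The claim $z'_p$ is on.* Otherwise switching it on completes rungs of total weight $M+W(A_p)$. It costs $M$, the penalty $W(A_p)-\eta$, and some small amounts. The gain exceeds $\eta/2$.

Finally, a hard claim on $\ell_p$ belongs to the holder of a term containing $\ell_p$, or to a pattern at a neighbor of $v$. All these holders are disabled. None is engaged: an engaged term holder would contain the credit of a true term at $v$, and these credits are in $p$. By Lemma 2(c), $z_p$ is the only claim on $\ell_p$ that is on. By (2), flipping $x_v$ gains at least
$$(W(A_p)-\eta)-(W(B_p)+\eta)-\eta/2>0,$$
a contradiction. ∎

**Proposition 2** *If $X$ is a local maximum of $\Pi$, then $x$ is a local maximum of Max-Cut.*

*Proof* By Lemmas 3 and 4, every engaged pattern is charged. An ambiguous vertex has a soft claim that is on, and hence has a charged pattern. Two charged patterns cannot be at adjacent vertices, since both would contain the credit of the true term of the joining edge. So a charged pattern would be eligible, contrary to Lemma 4.

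Therefore no vertex is ambiguous. If some flip were improving, its pattern would be eligible, again contrary to Lemma 4. ∎

### 4.4 Improving sequences

For the lower bounds we must also show that improving sequences cannot take shortcuts. Let $\Pi_0$ be the integer-valued function obtained from $\Pi$ by replacing $\eta$, $\varepsilon$ and all $\delta_i$ by 0. It equals the total weight $W_t$ of the earning credits, minus the penalties with rounded levels, minus $M$ for each soft claim that is on without ending a complete rung. We have $|\Pi-\Pi_0|<n\eta+\eta/2<1/4$. So an improving move never decreases $\Pi_0$.

If $X$ is not legal, then $\Pi_0(X)<0$. If $X$ is legal, then a false term can earn only in an engaged pattern $p$. The false terms earning in $p$ lie in $B_p$ if $\ell_p$ is false, and in $A_p$ if it is true. Their weight is at most the rounded penalty caused by $z_p$ or $z'_p$, respectively. Since each vertex has at most one engaged pattern, $\Pi_0(X)\le\Phi(x)$.

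Call $X$ *balanced* if $\Pi_0(X)=\Phi(x)$. The argument above shows that a balanced state is legal and that the credits of all true terms earn in it.

**Proposition 3** *An improving move from a balanced state leads to a balanced state. It either leaves $x$ unchanged or is an improving flip for Max-Cut.*

*Proof* If $x$ is unchanged, the claim follows from $\Pi_0\le\Phi$. So suppose the move makes a literal $\ell$ of $v$ false. The new state has $\Pi_0>0$ and is therefore legal. Hence no hard claim on $\ell$ is on.

Before the move, take a true term $t$ containing $\ell$. Its credit earns in a holder that has no hard claim on $\ell$, and this must be a pattern $p$ at $v$. So $z_p$ is on, and the only other claim on a literal of $v$ that may be on is $z'_p$. The move affects $\Pi_0$ only through the penalties at $v$.

If $\ell=\bar\ell_p$, then $t\in A_p$ and $z'_p$ is on. The change of $\Pi_0$ would be $W(B_p)-W(A_p)<0$, which is impossible. So $\ell=\ell_p$. If $z'_p$ were off, the change would be $-W(B_p)<0$. Thus $z'_p$ is on, and both $\Pi_0$ and $\Phi$ increase by $W(A_p)-W(B_p)>0$. ∎

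We also need a way to prescribe the starting solution. Add all singletons to $\mathcal L$, obtaining a family $\mathcal L^+$. Given a solution $x^0$ of Max-Cut, assign a *rank* $\rho$ to each maximal set of $\mathcal L^+$:

- rank 0 to the holders of the terms true under $x^0$;
- rank 1 to the sets containing an option of some $x_v$ that is true under $x^0$;
- rank 2 to the sets containing an option of some $x_v$ that is false under $x^0$;
- rank 3 to all the others.

Subsets and options inherit the rank. A state is *initial* if it contains an option of the least rank in every variable.

In an initial state $x=x^0$, the holders of the true terms are complete, and all other claims are off. So *every initial state is balanced*.

### 4.5 From laminar choice to spanning trees

Put $D=1+\sum_o|a_o|+\sum_Cw_C$ and $K=8D$. For $C\in\mathcal L^+$ define
$$h(C)=2D(\rho(C)+1)-\sum_{C'\in\mathcal L,\ C'\supsetneq C}w_{C'}.$$
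Then $0<h(C)\le K$. We identify an option $o$ with $\{o\}$.

For an integer $s\ge0$ we build a simple graph $G_s$. It has a root $r$, a node for each $C\in\mathcal L^+$, and a node $g_i$ for each variable $O_i$. Each of these nodes except $r$ also gets $s$ private *middle nodes*, which are needed only in Section 5.2. All lower bounds are 0. The edges and their upper bounds are as follows.

- *Frame edges.* Each $C\in\mathcal L^+$ is joined to its smallest proper superset, or to $r$ if it is maximal, with upper bound $h(C)$. Each middle node is joined to $r$ with upper bound $K$.
- *Choice edges.* Each option $o\in O_i$ is joined to $g_i$ with upper bound $2K+h(o)-a_o$. This number lies strictly between $2K$ and $4K$.
- *Expensive edges.* Each $g_i$ is joined to $r$, and each middle node is joined to the node that owns it. The upper bound is $32K$ if the edge is incident to some $g_i$, and $16K$ otherwise.

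The frame edges form a tree on all nodes except the $g_i$. Adding the choice edges of a state $X$ gives a spanning tree $T_X$, which we call *standard*.

Note that $|h(o)-a_o-2D(\rho(o)+1)|<D$. So a choice edge of a lower rank has a smaller upper bound.

**Lemma 5** *The value $Z(T_X)+\Pi(X)$ does not depend on $X$.*

*Proof* Let $\kappa(\lambda)$ be the number of components formed by the edges of cost at most $\lambda$ under $S_{T_X}$. Kruskal's algorithm gives $F^*(S_{T_X})=\int_0^\infty(\kappa(\lambda)-1)\,d\lambda$.

The edges of cost 0 connect every $g_i$ and every option outside $X$ to $r$, and every middle node to its owner. For $\lambda\ge K$ we have $\kappa(\lambda)=1$.

Let $\lambda<K$. Each $C$ with $h(C)>\lambda$ is the highest node of one piece of the frame. If $C\in\mathcal L$, all edges to its children cost $h(C)-w_C$. So for $\lambda<h(C)-w_C$ the piece is the single node $C$, and it is separated from $r$ whatever $X$ is. For larger $\lambda$, and also when $C$ is a singleton, the piece is the whole subtree of $C$. It is then separated from $r$ exactly when $C\subseteq X$. Consequently,
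$$F^*(S_{T_X})=\sum_{C\in\mathcal L}(h(C)-w_C)+\sum_{C\in\mathcal L,\ C\subseteq X}w_C+\sum_{o\in X}h(o).$$
Since $F(T_X,S_{T_X})$ is a constant plus $\sum_{o\in X}(h(o)-a_o)$, the lemma follows from (1). ∎

The prices $\pi_e(P)$ in $G_s$ satisfy the following bounds.

- **(P1)** A frame edge has price at most $K$.
- **(P2)** A choice edge at $g_i$ has price less than $4K$. If $\{g_i,r\}\notin P$, its price exceeds $K$, because the frame and $\{g_i,r\}$ give $\theta_e(P)\le K$.
- **(P3)** An expensive edge has price between $\overline c_e-4K$ and $\overline c_e$, because the frame and choice edges connect all nodes.

**Lemma 6** *Every local minimum in $G_s$ is standard. Every improving move from a standard tree exchanges two choice edges of one variable.*

*Proof* We apply Proposition 1 with (P1)–(P3). If $T$ contains an expensive edge, it can be exchanged for a frame or choice edge, and this is improving. If $T$ has no expensive edge but misses a frame edge $e$, then the cycle in $T+e$ contains a choice edge. Exchanging that edge for $e$ is improving. All other trees are standard.

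From a standard tree, it is not improving to add an expensive edge, or to add a choice edge and remove a frame edge. The only remaining moves exchange two choice edges at the same $g_i$. ∎

By Lemmas 5 and 6, every local minimum of $Z$ is a tree $T_X$ for a local maximum $X$ of $\Pi$. By Proposition 2, it yields a local maximum of Max-Cut. Multiplying the upper bounds by a common denominator makes them integers of polynomial length. Membership in PLS follows from (1). Together with Theorem 1(a), this proves the main result.

**Theorem 2** *Finding a local minimum of the maximal regret with respect to the 1-exchange neighborhood is PLS-complete, even for simple graphs with integer cost intervals of the form $[0,\overline c_e]$.*

The same holds for exchanges of at most $k$ edges, for every fixed $k$. That neighborhood has polynomial size and contains $N(T)$.

## 5 The running time of the local search algorithms

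Lemmas 5 and 6 and Proposition 3 have the following consequence.

**Proposition 4** *Let $X$ be an initial state for $x^0$. Along every improving sequence from $T_X$ to a local minimum in $G_s$, the variables $x_v$ perform an improving sequence of flips from $x^0$ to a local maximum of Max-Cut.*

It remains to show that the algorithms pass through such a tree $T_X$.

### 5.1 Starting from the approximate solution

When all lower bounds are 0, both AM and AMU return a minimum spanning tree for the upper bounds. In $G_0$, such a tree consists of the frame and a cheapest choice edge at each $g_i$. It is therefore the tree of an initial state. Proposition 4 and Theorem 1(b),(c) give the following result.

**Theorem 3** *For each $n$ there is an instance with $O(n)$ edges, lower bounds 0 and $O(n)$-bit upper bounds, in which every improving sequence from the AM or AMU tree to a local minimum has $\Omega(2^n)$ moves. Moreover, finding a local minimum reachable by improving moves from this tree is PSPACE-hard, even if all lower bounds are 0.*

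In particular, it is PSPACE-hard to compute the output of the single-run iterative improvement of [8] by any method.

### 5.2 Tabu search from a random tree

We now use the middle nodes. A *best move* is a move to a neighbor with the least maximal regret.

**Lemma 7** *Let $T$ be a spanning tree of $G_s$ that contains no edge of $G_0$. Then repeated best moves, with ties broken arbitrarily, lead from $T$ to the tree of an initial state, and all these moves are improving.*

*Proof* By Proposition 1, a best move that removes $f$ adds an edge of the least price across the resulting cut. By (P1)–(P3), the added edge is not expensive whenever $f$ is expensive. We distinguish two phases.

*The tree contains an edge with upper bound $32K$.* Exchanging such an edge can gain more than $24K$, while removing any other edge gains at most $16K$. So a best move removes such an edge $f$.

We show that two properties are preserved. The only edges of $G_0$ in the tree are choice edges. If $g_i$ has a choice edge in the tree, then $g_i$ is a leaf and this edge has the least rank in $O_i$.

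By these properties, $f$ joins some $g_i$ to one of its middle nodes, and $g_i$ has no choice edge in the tree. The side of the cut without $r$ can thus contain only $g_i$ and its middle nodes. If it contains a middle node, then the frame edge of such a node is added, by (P1) and (P2). Otherwise this side is $\{g_i\}$. Every choice edge $e$ at $g_i$ then has $\theta_e=0$, because $\{g_i,r\}$ and the frame edges of $G_0$ are outside the tree. So the prices of these edges equal their upper bounds, and one of the least rank is added.

At the end of this phase, the choice edges in the tree form an initial state.

*The tree contains expensive edges, all with upper bound $16K$.* Exchanging such an edge can gain more than $8K$, while removing any other edge gains less than $4K$. So a best move removes an expensive edge. Both its ends lie in the frame, so some frame edge crosses the cut. By (P1)–(P3), a frame edge is added.

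At the end of this phase, the tree consists of the frame and the same choice edges. ∎

Apply the construction to the instances of Theorem 1(b), with $s=n^2$. By Kirchhoff's theorem (see [13]), the probability that an edge belongs to a uniformly random spanning tree equals the effective resistance between its ends. Every node of $G_0$ other than $r$ is joined to $r$ by $s$ internally disjoint paths of length 2. So this probability is at most $4/s$ for each edge of $G_0$. Hence Lemma 7 applies with probability $1-O(1/n)$.

Until it visits a local minimum, the tabu search of [8] makes only best moves. Indeed, its current tree is then the best one found so far. So all improving moves are allowed, and no restart occurs.

The preprocessing in [8] does not interfere. It discards the edges that are in no minimum spanning tree under any scenario, and fixes those that are in one under every scenario. In $G_s$, every tree is optimal when all costs are 0. Every edge lies on a cycle, so it is in no optimal tree when it alone has a positive cost. Proposition 4 now gives a hard class of graphs for both algorithms.

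**Theorem 4** *For each $n$ there is an instance with $O(n^3)$ edges, lower bounds 0 and $O(n)$-bit upper bounds that has the following property. If the starting spanning tree is uniformly random, then with probability $1-O(1/n)$ both the iterative improvement and the tabu search of [8] need $\Omega(2^n)$ iterations to visit a local minimum, and hence also to visit an optimal tree.*

### 5.3 Random cost intervals

The hard instances are fragile. Fix any simple connected graph. Suppose that the pairs $(\underline c_e,\overline c_e)$ are independent and that each has a density at most $\phi$ on the triangle $0\le\underline c_e\le\overline c_e\le1$. Alternatively, suppose that all lower bounds are 0 and the upper bounds are independent, with densities at most $\phi$ on $[0,1]$.

By Proposition 1, every gain equals
$$(\underline c_f+\overline c_f-\beta)-(\underline c_e+\overline c_e-\alpha)$$
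for some edges $e,f$ and some interval endpoints $\alpha,\beta$. This gives at most $4|E|^4$ linear forms with integer coefficients in the random endpoints.

A form that is not identically zero lies in $(0,\gamma]$ with probability at most $\phi\gamma$. Indeed, once the other endpoints are fixed, an endpoint with a nonzero coefficient must fall in an interval of length at most $\gamma$.

Since $0\le Z\le|V|$, an improving sequence of $j$ moves contains a move with gain at most $|V|/j$. So such a sequence exists with probability at most $4\phi|E|^4|V|/j$. No improving sequence is longer than $|\mathcal T|\le|V|^{|V|}$. Summing over $j$ gives the last result.

**Theorem 5** *In both random models, the expected length of the longest sequence of improving moves is $O(\phi|E|^4|V|^2\log|V|)$.*

After scaling, this covers the test classes *Ya(10,20)-n*, *Ya(15,30)-n* and *Ya(20,40)-n* of [8], with $\phi=4$.

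## 6 Conclusions

We have shown that finding a 1-exchange local minimum of the maximal regret is PLS-complete. Iterative improvement and tabu search may need a superpolynomial number of iterations to reach one, even from a uniformly random starting tree. For independent intervals with bounded densities, the expected number of improving moves is polynomial, which is consistent with the experiments in [8].

The lower bounds concern the time needed to reach an exact local minimum. They do not say that the trees visited earlier are poor approximations. They also need large costs, since with integer bounds in $[0,c]$ an improving sequence has at most $c|V|$ moves. We leave open whether finding a local minimum remains PLS-complete for planar graphs, and whether the bound in Theorem 5 can be brought close to the number of moves seen in practice.

## References

1. Aron I, van Hentenryck P (2004) On the complexity of the robust spanning tree problem with interval data. Operations Research Letters 32: 36–40
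2. Averbakh I, Lebedev V (2004) Interval data minmax regret network optimization problems. Discrete Applied Mathematics 138: 289–301
3. Bang-Jensen J, Nikulin Y (2010) Heuristics for the central tree problem. Journal of Heuristics 16: 633–651
4. Bezrukov S, Kaderali F, Poguntke W (1996) On central spanning trees of a graph. Lecture Notes in Computer Science 1120: 53–57
5. Elsässer R, Tscheuschner T (2011) Settling the complexity of local max-cut (almost) completely. Proceedings of ICALP 2011. arXiv:1004.5329
6. Englert M, Röglin H, Vöcking B (2014) Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. Algorithmica 68: 190–264
7. Johnson DS, Papadimitriou CH, Yannakakis M (1988) How easy is local search? Journal of Computer and System Sciences 37: 79–100
8. Kasperski A, Makuchowski M, Zieliński P (2012) A tabu search algorithm for the minmax regret minimum spanning tree problem with interval data. Journal of Heuristics 18: 593–625
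9. Kasperski A, Zieliński P (2006) An approximation algorithm for interval data minmax regret combinatorial optimization problems. Information Processing Letters 97: 177–180
10. Kasperski A, Zieliński P (2026) Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935
11. Komusiewicz C, Morawietz N (2022) Finding 3-swap-optimal independent sets and dominating sets is hard. Proceedings of MFCS 2022
12. Lee PH, Tsai MT, Wang HL (2025) On the complexity of finding 1-center spanning trees. Proceedings of WADS 2025
13. Lyons R, Peres Y (2016) Probability on trees and networks. Cambridge University Press
14. Michel L, Scott A (2024) Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594
15. Monien B, Tscheuschner T (2010) On the power of nodes of degree four in the local max-cut problem. Proceedings of CIAC 2010
16. Nikulin Y (2008) Simulated annealing algorithm for the robust spanning tree problem. Journal of Heuristics 14: 391–402
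17. Schäffer AA, Yannakakis M (1991) Simple local search problems that are hard to solve. SIAM Journal on Computing 20: 56–87
18. Yaman H, Karasan OE, Pinar MC (2001) The robust spanning tree problem with interval data. Operations Research Letters 29: 31–40
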